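# Truncated Divergence-Minimization Iterates: A Direct Proof of Consistency and Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Vidyashankar (2025) state that the divergence-minimization (DM) algorithm for finite mixtures is consistent and that, when its population map is contractive, $O(\log n)$ iterations give an efficient estimator. We derive their efficiency result, with the same iteration count, from one first-order expansion of the update. The proof needs no limit theory for the exact minimizer, no uniqueness, and no uniform law of large numbers. It also shows that two clauses of the printed statement need correction. The centered normal limit holds if and only if an explicit kernel bias is $o(n^{-1/2})$, and consistency at an arbitrary diverging iteration count requires a condition on the starting point.

## 1 Introduction

Finite mixtures are usually fitted by iteration, so the estimator one reports is an iterate rather than an exact optimizer. Li and Vidyashankar (2025), hereafter LV, study the DM algorithm, a robust relative of EM. Their main inferential result, Theorem 3, asserts that the iterates are consistent. If the population update contracts by a factor $\kappa$, it also asserts asymptotic normality and efficiency after $(\frac12+\delta)\log n/|\log\kappa|$ steps.

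This paper has three aims: (i) to give a simpler, self-contained proof of that theorem, (ii) to do so with smoothness conditions on the observed density only, as in its statement, and (iii) to determine exactly when its normal limit holds.

The theorem cannot be proved word for word, because two of its clauses are false (Appendix C). Its bandwidth condition allows a bias larger than $n^{-1/2}$. We keep that condition and prove the normal limit in every case where it is true. Its claim of consistency for all diverging iteration counts fails for bad starting points. We prove that claim under the contraction and initialization hypotheses of the theorem's second part. Appendix A records how we read two apparently misprinted assumptions.

### 1.1 Background and literature review

LV compare the iterates with the exact minimum-divergence estimator $\hat\theta_n$. Their argument invokes three facts without proving them: that $\hat\theta_n$ is unique, that it is asymptotically normal, and that the sample update contracts towards it with factor $\kappa+o_p(1)$. The second is the subject of Beran (1977), Lindsay (1994), Park and Basu (2004), and Kuchibhotla and Basu (2017). The third needs a further argument, since the hypothesis concerns contraction towards the true parameter only. We use none of the three, and we know of no other proof of the theorem.

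Several of our ingredients are borrowed. Population contraction and the recursion in Lemma 2 come from Balakrishnan, Wainwright and Yu (2017); see also Wu et al. (2016). The matrix $L$ below is the EM rate matrix of Dempster, Laird and Rubin (1977). Pastorello, Patilea and Renault (2003) and Dominitz and Sherman (2005) develop limit theory for contractive iterative estimators. Andresen and Spokoiny (2016) obtain a Fisher expansion directly for the iterates of alternating maximization. Lemma 4 follows the truncation method of Tamura and Boos (1986), who also identified the kernel bias, and the comparison of residual adjustments in Lindsay (1994). The step we have not seen elsewhere is Lemma 3, in which contraction itself supplies the regularity needed of the complete-data model.

Section 2 describes the algorithm, Section 3 gives the deterministic analysis, and Section 4 proves the theorem. Appendices A–C contain the assumptions, two deferred proofs, and the counterexamples.

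## 2 The DM Algorithm for Finite Mixtures

**Mixtures.** Let $\theta=(\pi_1,\dots,\pi_{K-1},\phi_1,\dots,\phi_K)\in\Theta\subset\mathbb R^d$, with $\pi_K=1-\sum_{k<K}\pi_k$ and all $\pi_k>0$. Let $h(\cdot;\phi)$ be positive densities on a common sample space. The complete-data density, observed density and responsibilities are
$$
p_\theta(y,k)=\pi_kh(y;\phi_k),\qquad f_\theta(y)=\sum_kp_\theta(y,k),\qquad w_\theta=p_\theta/f_\theta .
$$
The observations $Y_1,Y_2,\dots$ are i.i.d. with density $f=f_{\theta^\star}$, and $p=p_{\theta^\star}$. The model is identified: $f_\theta=f$ a.e. only if $\theta=\theta^\star$. Integrals of functions of $(y,k)$ include the sum over $k$. Convergence of densities is in $L^1$ unless stated otherwise, and $C$ denotes a constant that may change from line to line.

**Divergences.** Let $G:[-1,\infty)\to[0,\infty)$ be continuous, convex, and thrice differentiable on $(-1,\infty)$, with $G(0)=G'(0)=0$ and $G''(0)=1$. Its residual adjustment function $A(x)=(1+x)G'(x)-G(x)$ satisfies $A(0)=0$ and $A'(0)=1$. Put
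$$
D(a,b)=\int G(a/b-1)\,b,\qquad H(a,b)=\|\sqrt a-\sqrt b\|_2 .
$$
For densities, $H(a,b)^2\le\|a-b\|_1\le2H(a,b)$. Throughout we assume:

- **(C0)** $h(y;\cdot)$ is continuous.
- **(C1)** $\Theta$ is compact.
- **(C2)** $G(-1)$ and $G'(\infty)=\lim_{x\to\infty}G(x)/x$ are finite.

By Scheffé's lemma, $p_\theta$ and $f_\theta$ are then continuous in $\theta$.

**The update.** For a density $g$, define
$$
Q_g(\eta\mid\theta)=D(gw_\theta,p_\eta),\qquad M_g(\theta)=\arg\min_{\eta\in\Theta}Q_g(\eta\mid\theta).
$$
The population map is $M=M_f$. Given a density estimate $g_n$, a *sample DM sequence* is any measurable choice $\theta_{m+1,n}\in M_{g_n}(\theta_{m,n})$. It is *optimal* if it converges, as $m\to\infty$, to a minimizer of $\theta\mapsto D(g_n,f_\theta)$.

**Lemma 1 (Comparison and continuity).** *We have $C^{-1}H^2\le D\le CH^2$, and $Q_g(\eta\mid\theta)$ is jointly continuous in $(g,\theta,\eta)$. In particular, $M_g(\theta)$ is nonempty, and the relation $\eta\in M_g(\theta)$ is preserved under limits.*

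*Proof.* The ratio $G(x-1)/(\sqrt x-1)^2$ is positive and continuous on $[0,\infty)\setminus\{1\}$. It tends to $2$ at $x=1$ and to $G'(\infty)\in(0,\infty)$ at infinity. This gives the comparison.

Given a convergent sequence of triples, pass to a subsequence along which $g$ converges a.e. The integrand of $Q$ then converges a.e. It is dominated by $C(gw_\theta+p_\eta)$, which converges in $L^1$, so the integrals converge. ∎

## 3 Convergence of the DM Iterates

This section is deterministic. Let $B=\{\theta\in\Theta:|\theta-\theta^\star|\le r\}$ with $r>0$. Throughout the section we assume the contraction hypothesis of LV's theorem: for some $\kappa\in(0,1)$,
$$
|\eta-\theta^\star|\le\kappa|\theta-\theta^\star|\qquad\text{for all }\theta\in B,\ \eta\in M(\theta).\tag{3.1}
$$

### 3.1 Consequences of Contraction

**Lemma 2 (Localization).** *If $g_n\to f$, $\theta_{0,n}\in B$ and $l_n\to\infty$, then $\sup_{m\ge l_n}|\theta_{m,n}-\theta^\star|\to0$.*

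*Proof.* Let $\omega_n$ be the supremum of $(|\eta-\theta^\star|-\kappa|\theta-\theta^\star|)_+$ over $\theta\in B$ and $\eta\in M_{g_n}(\theta)$. By Lemma 1, every limit point of such pairs as $n\to\infty$ satisfies (3.1). Compactness gives $\omega_n\to0$. Once $\omega_n\le(1-\kappa)r$, induction shows that the sequence stays in $B$ and that $|\theta_{m,n}-\theta^\star|\le\kappa^mr+\omega_n/(1-\kappa)$. ∎

For the rest of the section, assume the smoothness conditions (F1) and (M1)–(M3) of Appendix A. Gradients are taken in the parameter, and an omitted subscript means evaluation at $\theta^\star$. The observed-data and complete-data scores and information matrices are
$$
u_\theta=\nabla\log f_\theta,\qquad s=\nabla\log p,\qquad I=\int uu^\top f,\qquad J=\int ss^\top p .
$$
Finiteness of $J$ is not among the assumptions. It follows from contraction.

**Lemma 3 (Complete-data regularity).** *Near $\theta^\star$, both $H(f_\theta,f)$ and $H(p_\theta,p)$ are at most $C|\theta-\theta^\star|$. Moreover, $J$ is finite and invertible.*

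*Proof.* We have $\nabla\sqrt{f_\theta}=\frac12u_\theta\sqrt{f_\theta}$, which is bounded in $L^2$ near $\theta^\star$ by (M2). Integrating along a segment gives the first bound.

If $\eta\in M(\theta)$, then $D(fw_\theta,p_\eta)\le D(fw_\theta,p_\theta)$. Since $H(fw_\theta,p_\theta)=H(f,f_\theta)$, Lemma 1 and the triangle inequality give
$$
H(p_\theta,p_\eta)\le CH(f,f_\theta)\le C|\theta-\theta^\star| .
$$
Sum this inequality along a population orbit started at $\theta$. By (3.1) the orbit converges to $\theta^\star$, and
$$
H(p_\theta,p)\le C\sum_{m\ge0}\kappa^m|\theta-\theta^\star| .
$$
This is the second bound. Fatou's lemma, applied to the squared difference quotients of $\sqrt{p_\theta}$, shows that $J$ is finite. Finally, $\sum_ksp=uf$, so
$$
\int su^\top p=I\qquad\text{and}\qquad J-I=\int(s-u)(s-u)^\top p\succeq0 .\tag{3.2}
$$
Since $I$ is positive definite, so is $J$. ∎

### 3.2 Linearization of the Update

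Define
$$
\Delta(g)=I^{-1}\int A(g/f-1)\,uf,\qquad L=J^{-1}(J-I).
$$
To first order, replacing $f$ by $g$ moves the center of the update from $\theta^\star$ to the explicit point $\theta^\star+\Delta(g)$ and leaves its linear part unchanged.

**Proposition 1 (One-step expansion).** *We have $\|L\|_{\rm op}\le\kappa$. As $(g,\theta,\eta)\to(f,\theta^\star,\theta^\star)$ with $\eta\in M_g(\theta)$,*
$$
\eta-\theta^\star-\Delta(g)=L\{\theta-\theta^\star-\Delta(g)\}+o\big(|\theta-\theta^\star|+|\eta-\theta^\star|\big).\tag{3.3}
$$

The proof, an expansion of the first-order condition, is in Appendix B.

## 4 Asymptotic Results

For the normal limit, the sample space is $\mathbb R$ and $g_n$ is the kernel estimate
$$
g_n(y)=\frac1{nc_n}\sum_{i=1}^n\mathcal K\Big(\frac{y-Y_i}{c_n}\Big).
$$
Let $Y\sim f$ and $T\sim\mathcal K$ be independent, and define the smoothing bias
$$
b_n=I^{-1}\,\mathbb E\,u(Y+c_nT).
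$$

**Lemma 4 (The center).** *Under (F1), (K1)–(K2) and (M1)–(M8),*
$$
\Delta(g_n)=b_n+\frac1n\sum_{i=1}^nI^{-1}u(Y_i)+o_p(n^{-1/2}),\qquad b_n=O(c_n^2)+o(n^{-1/2}).
$$

The proof, a mean and variance calculation, is in Appendix B.

**Theorem 1 (LV's Theorem 3, corrected).** *Let $K$ be fixed, let the model be correctly specified, and assume (C0)–(C2).*

1. **Consistency.** *Let $g_n$ be any density estimate satisfying (C3). Every optimal sample DM sequence satisfies $\lim_n\lim_m\theta_{m,n}=\theta^\star$ a.s. Under (3.1), every sample DM sequence started in $B$ satisfies $\theta_{m_n,n}\to\theta^\star$ a.s. whenever $m_n\to\infty$.*

2. **Normality of truncated iterates.** *Assume (3.1), (F1), (K1)–(K2) and (M1)–(M8). Let $\theta_{0,n}\in B$ and $m_n\ge(\frac12+\delta)\log n/|\log\kappa|$ for some $\delta>0$. Then*
$$
\theta_{m_n,n}-\theta^\star=b_n+\frac1n\sum_{i=1}^nI^{-1}u(Y_i)+o_p\big(n^{-1/2}+|b_n|\big).\tag{4.1}
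$$
*Consequently,*
$$
\sqrt n\,(\theta_{m_n,n}-\theta^\star)\Rightarrow\mathcal N(0,I^{-1})\tag{4.2}
$$
*if and only if $\sqrt n\,b_n\to0$. In particular, (4.2) holds if $\sqrt n\,c_n^2\to0$.*

*Proof.* (1) If $\hat\theta_n$ minimizes $D(g_n,f_\theta)$, then $D(g_n,f_{\hat\theta_n})\le D(g_n,f)$. Lemma 1 and the triangle inequality give $H(f_{\hat\theta_n},f)\le CH(g_n,f)\to0$ a.s. By continuity and identifiability, $\theta^\star$ is the only limit point of $\hat\theta_n$ in the compact set $\Theta$. This proves the first claim. The second is Lemma 2.

(2) A kernel estimate with $c_n\to0$ and $nc_n\to\infty$ converges to the true density in $L^1$ a.s. (Devroye, 1983). Fix an outcome for which it does. Put
$$
\Delta_n=\Delta(g_n),\qquad e_m=|\theta_{m,n}-\theta^\star-\Delta_n|,\qquad l_n=\lceil\sqrt{\log n}\,\rceil .
$$
The $e_m$ are uniformly bounded, because $A$ and $\Theta$ are bounded. By Lemma 2 and Proposition 1, there are $\varepsilon_n\to0$ such that, for large $n$,
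$$
e_{m+1}\le\kappa e_m+\varepsilon_n\big(e_m+e_{m+1}+2|\Delta_n|\big)\qquad\text{for all }m\ge l_n .
$$
Set $\kappa_n=(\kappa+\varepsilon_n)/(1-\varepsilon_n)$, which tends to $\kappa$. Iterating gives
$$
e_{m_n}\le C\kappa_n^{\,m_n-l_n}+C\varepsilon_n|\Delta_n|\le n^{-1/2-\delta+o(1)}+o(|\Delta_n|).
$$
Lemma 4 now yields (4.1).

If $\sqrt n\,b_n\to b$ along a subsequence, then (4.1) and the central limit theorem give the limit $\mathcal N(b,I^{-1})$ along it. If $\sqrt n\,|b_n|\to\infty$ along a subsequence, then $\sqrt n\,|\theta_{m_n,n}-\theta^\star|\to\infty$ in probability along it. This proves the equivalence. The last assertion follows from the bound on $b_n$ in Lemma 4. ∎

**Remark 1 (The exact minimizer).** Jensen's inequality gives $Q_g(\eta\mid\theta)\ge D(g,f_\eta)$, with equality at $\eta=\theta$. Hence the constant sequence at any minimizer $\hat\theta_n$ is a DM sequence. By part 1 it eventually lies in $B$, so the expansion (4.1) for $\hat\theta_n$ is a special case of part 2.

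**Remark 2 (Count data).** Let $g_n$ be the empirical mass function on a countable space, and replace (K1)–(K2) and (M4)–(M8) by $\sum_y|u|\sqrt f<\infty$. The remainder in (B.3) has mean absolute value at most $C\sum_y|u|\min\{1/n,\sqrt{f/n}\}$, which is $o(n^{-1/2})$ by dominated convergence. The same proof then gives (4.2).

## 5 Concluding Remarks

Contraction does three jobs in the proof. It brings the iterates near the truth, makes the complete-data information finite, and bounds the linear part of the update. The data enter only through the $L^1$ consistency of $g_n$ and the single vector $\Delta(g_n)$, so treating another density estimate requires checking only these two things. As in LV's statement, (M1) restricts the normal limit to bounded residual adjustment functions, such as that of the negative exponential divergence.

---

# Supplementary Material

## A: Assumptions

The labels follow LV. We list only the parts of their conditions that we use.

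**Consistency.** Conditions (C0)–(C2) are in Section 2. LV's version of (C0) implies ours by dominated convergence.

- **(C3)** $\|g_n-f\|_1\to0$ a.s.

**Smoothness.**

- **(F1)** $\theta^\star$ is interior to $\Theta$, and $f_\theta(y)$ is twice continuously differentiable in $\theta$.
- **(M1)** $A(x)$, $(1+x)A'(x)$ and $(1+x)A''(x)$ are bounded.
- **(M2)** The maps $\theta\mapsto\nabla^2f_\theta$ and $\theta\mapsto u_\theta u_\theta^\top f_\theta$ take values in $L^1$ near $\theta^\star$ and are $L^1$-continuous at $\theta^\star$.
- **(M3)** $I$ is finite and nonsingular.

**Kernel and tails.** Here $\alpha_n\to\infty$, and $t$ ranges over the support of $\mathcal K$.

- **(K1)** $\mathcal K$ is a bounded symmetric density with compact support.
- **(K2)** $c_n\to0$, $\sqrt n\,c_n\to\infty$ and $\sqrt n\,c_n^4\to0$.
- **(M4)** $f$ is twice differentiable in $y$. With $\tilde y$ the intermediate point in $f(y-c_nt)=f(y)-c_ntf'(y)+\frac12c_n^2t^2f''(\tilde y)$,
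$$
\int\!\!\int_{|y|\le\alpha_n}\frac{|u(y)|}{f(y)}\,\mathcal K(t)\,t^2f''(\tilde y)^2\,dy\,dt=O(1).
$$
- **(M5)** $\sup_t\mathbb P(|Y-c_nt|>\alpha_n)=O(1/n)$.
- **(M6)** $\int_{|y|\le\alpha_n}|u(y)|\,dy=o(\sqrt n\,c_n)$.
- **(M7)** $\sup_t\sup_{|y|\le\alpha_n}f(y-c_nt)/f(y)=O(1)$.
- **(M8)** $\sup_t\int|u(y+c_nt)-u(y)|^2f(y)\,dy\to0$.

**Relation to the printed conditions.** We have made explicit four conditions that LV's theorem leaves tacit: common support, identifiability, interiority of $\theta^\star$, and nonsingularity of $I$.

Two conditions need interpretation. LV's (M4) consists of $\int|u|f''^2/f<\infty$ and a companion condition on the Taylor remainder. As printed, the companion integrates over $t\in\mathbb R$ a supremum that no longer depends on $t$. We read it as the first condition applied to the remainder, as displayed above. LV describe (M6) as controlling the mass of the score but print it without the absolute value, which we supply.

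Condition (K2) is unchanged. The stronger requirement $\sqrt n\,c_n^2\to0$ at the end of Theorem 1 is the customary one (Hooker, 2016; Deng and Vidyashankar, 2025).

## B: Proofs

### Proof of Proposition 1

Translate the parameter so that $\theta^\star=0$.

**Step 1: The first-order condition.** The density $p_\theta(\cdot,k)$ is affine in the weights, and it is the only summand of $f_\theta$ that involves $\phi_k$. Hence each entry of $\nabla^2p_\theta(\cdot,k)$ is either zero or the corresponding entry of $\nabla^2f_\theta$. Also, $\nabla p=sp$ is integrable by Lemma 3. By (M2) and Taylor's formula, $\eta\mapsto p_\eta$ is therefore differentiable in $L^1$ near $0$, and $\eta\mapsto\nabla p_\eta$ is differentiable in $L^1$ at $0$.

The function $b\mapsto bG(a/b-1)$ has the bounded derivative $-A(a/b-1)$. The difference quotients in $\eta$ of the integrand of $Q$ are thus dominated by a multiple of those of $p_\eta$, which converge in $L^1$. So we may differentiate under the integral. Every $\eta\in M_g(\theta)$ near $0$ satisfies
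$$
\int A(\tau-1)\nabla p_\eta=0,\qquad\text{where }\tau=gw_\theta/p_\eta .\tag{B.1}
$$

**Step 2: Expansion.** Put $t=|\theta|+|\eta|$. We claim that, as $(g,\theta,\eta)\to(f,0,0)$,
$$
\int A(\tau-1)\nabla p_\eta=I\Delta(g)+(J-I)\theta-J\eta+o(t).\tag{B.2}
$$
For $t=0$ this is the definition of $\Delta$. By passing to subsequences, it suffices to treat sequences with $t>0$, $g\to f$ a.e., $\theta/t\to v$ and $\eta/t\to v'$. Set
$$
\tau_0=g/f,\qquad V=\{A(\tau-1)-A(\tau_0-1)\}/t .
$$
Both $\tau$ and $\tau_0$ tend to $1$ a.e., and
$$
\frac1t\Big\{\int A(\tau-1)\nabla p_\eta-I\Delta(g)\Big\}=\int A(\tau-1)\frac{\nabla p_\eta-\nabla p}{t}+\int Vsp .
$$
The first integral on the right tends to $0$, because the quotient converges in $L^1$ while $A(\tau-1)\to0$ boundedly.

For the second integral, write
$$
\tau=\tau_0\,\frac{\rho_1}{\rho_2\rho_3},\qquad\rho_1=\frac{p_\theta}p,\quad\rho_2=\frac{f_\theta}f,\quad\rho_3=\frac{p_\eta}p .
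$$
Since $A'$ is continuous at $0$ with $A'(0)=1$, the mean value theorem gives
$$
V\to(s-u)^\top v-s^\top v'\quad\text{a.e.}
$$
By (M1), the function $x\mapsto A(e^x-1)$ is bounded and Lipschitz. Therefore
$$
t|V|\le C\sum_{j=1}^3\min\{1,|\log\rho_j|\}\le C\sum_{j=1}^3|\sqrt{\rho_j}-1| .
$$
The three terms in the last sum have $L^2(p)$ norms $H(p_\theta,p)$, $H(f_\theta,f)$ and $H(p_\eta,p)$, each of which is $O(t)$ by Lemma 3. Thus $V$ is bounded in $L^2(p)$. As $s\in L^2(p)$, the Cauchy–Schwarz inequality shows that $Vs$ is uniformly integrable under $p$. Using (3.2), we get $\int Vsp\to(J-I)v-Jv'$, which proves (B.2).

**Step 3: Conclusion.** Equations (B.1) and (B.2) give
$$
J\{\eta-\Delta(g)\}=(J-I)\{\theta-\Delta(g)\}+o(t),
$$
which is (3.3). Now take $g=f$, so that $\Delta(g)=0$. Let $\theta=\varepsilon v$ with $|v|=1$ and $\varepsilon\downarrow0$, and let $\eta\in M(\theta)$. Then $|\eta|\le\kappa\varepsilon$ by (3.1), while $\eta=\varepsilon Lv+o(\varepsilon)$ by (3.3). Hence $|Lv|\le\kappa$. ∎

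### Proof of Lemma 4

By (M2), (M3) and Taylor's formula, $f_\theta$ is differentiable in $L^1$ at $\theta^\star$, so $\int uf=0$. By (M1), $|A(x)-x|\le C\min\{x^2,|x|\}$. Hence
$$
\Big|I\Delta(g_n)-\int ug_n\Big|\le C\int|u|\min\Big\{\frac{(g_n-f)^2}f,\ |g_n-f|\Big\}.\tag{B.3}
$$
The variable $\tilde Y_n=Y+c_nT$ has density $\bar f_n=\mathbb Eg_n$, and $u(\tilde Y_n)\to u(Y)$ in $L^2$ by (M8).

**Step 1: The linear term.** The difference $\int ug_n-n^{-1}\sum_iu(Y_i)$ is an average of $n$ independent copies of $\mathbb E[u(\tilde Y_n)-u(Y)\mid Y]$. Its mean is $Ib_n$ and its variance is $o(1/n)$. For the expansion, it remains to show that the right side of (B.3) has mean $o(n^{-1/2})$.

**Step 2: The region $|y|>\alpha_n$.** The symmetry of $T$ and (M5) give
$$
\mathbb P(|Y|>\alpha_n)\le2\,\mathbb P(|\tilde Y_n|>\alpha_n)=O(1/n).
$$
For large $n$, the variables $|u(\tilde Y_n)|^2$ and $|u(Y)|^2$ are uniformly integrable. The Cauchy–Schwarz inequality therefore gives
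$$
\mathbb E\int_{|y|>\alpha_n}|u|\,|g_n-f|\le\int_{|y|>\alpha_n}|u|(\bar f_n+f)=o(n^{-1/2}).\tag{B.4}
$$

**Step 3: The region $|y|\le\alpha_n$.** Here (M7) gives $\operatorname{Var}g_n\le\|\mathcal K\|_\infty\bar f_n/(nc_n)\le Cf/(nc_n)$. The symmetry of $\mathcal K$ gives $\bar f_n-f=\frac12c_n^2\int\mathcal K(t)t^2f''(\tilde y)\,dt$. By the Cauchy–Schwarz inequality and (M4),
$$
\int_{|y|\le\alpha_n}|u|\frac{(\bar f_n-f)^2}f=O(c_n^4).\tag{B.5}
$$
Adding variance and squared bias, and using (M6) and (K2), we obtain
$$
\mathbb E\int_{|y|\le\alpha_n}|u|\frac{(g_n-f)^2}f\le\frac C{nc_n}\int_{|y|\le\alpha_n}|u|+O(c_n^4)=o(n^{-1/2}).
$$
This proves the expansion.

Finally, $Ib_n=\int u(\bar f_n-f)$. The outer region contributes $o(n^{-1/2})$ by (B.4). The inner region contributes $O(c_n^2)$ by (B.5) and the Cauchy–Schwarz inequality, since $\int|u|f<\infty$. ∎

## C: Counterexamples to the Printed Statement

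These examples are not used in the proof of Theorem 1.

**Example 1: (K2) does not ensure a centered limit.** Take $K=1$ and the $\mathcal N(0,\theta)$ family, with $\Theta=[\frac12,2]$ and $\theta^\star=1$. Let $G(x)=e^{-x}-1+x$, $c_n=n^{-1/5}$ and $\alpha_n=\log n$.

Here $M(\theta)=\{\theta^\star\}$ for every $\theta$, so (3.1) holds. Also $u(y)=(y^2-1)/2$ and $I=\frac12$. The smoothness conditions and (K2) hold, and (M4)–(M8) follow from the Gaussian tails, $c_n\alpha_n\to0$ and $\alpha_n^3=o(\sqrt n\,c_n)$. However, $b_n=c_n^2\,\mathbb ET^2$, so $\sqrt n\,b_n\to\infty$. By Theorem 1, (4.2) fails.

**Example 2: Optimality does not ensure $\theta_{m_n,n}\to\theta^\star$.** Take the equal-weight mixture of the two laws $\mathrm{Bin}(2,(1\pm\theta)/2)$, with $\theta\in[0,\frac34]$ and $\theta^\star=\frac12$. Use the empirical mass function and $G(x)=2(\sqrt{1+x}-1)^2$. Conditions (C0)–(C3) hold, and
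$$
\beta=\frac{\sqrt{g_n(0)}+\sqrt{g_n(2)}}{\sqrt{2g_n(1)}}\to\sqrt{5/3}\quad\text{a.s.}
$$
Suppose that $\beta\in(1.2,1.4)$. Direct calculation gives
$$
Q_{g_n}(\eta\mid\theta)=4-4\sqrt{g_n(1)/2}\,\Big\{\frac{\beta(1+\theta\eta)}{\sqrt{1+\theta^2}}+\sqrt{1-\eta^2}\Big\}.
$$
For $\theta>0$, the update is therefore $\eta^{-2}=1+\beta^{-2}(1+\theta^{-2})$. This affine recursion in $\theta^{-2}$ converges from every positive start, with limit $\hat\theta_n^2=(\beta^2-1)/(\beta^2+1)$. The limit maximizes $\beta\sqrt{1+\theta^2}+\sqrt{1-\theta^2}$, so it minimizes $D(g_n,f_\theta)=Q_{g_n}(\theta\mid\theta)$.

Given any $m_n\to\infty$ with $m_n\ge1$, start at $\theta_{0,n}=2^{-m_n}$ when $\beta\in(1.2,1.4)$. Otherwise use the constant sequence of Remark 1. The resulting DM sequence is always optimal. But the recursion gives $\eta\le\beta\theta$, so eventually $\theta_{m_n,n}\le0.7^{\,m_n}$. Thus $\theta_{m_n,n}\to0\ne\theta^\star$ a.s.
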